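\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Nonsmooth Empirical Risk Minimization in $\log\log n$ Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a training set does not fit in memory, the cost of learning is the number of passes over it. For one nonsmooth problem, the median, storing the $n$ items in random order is known to reduce this number from about $\log n$ to $\log\log n$. We show that the same doubly exponential convergence holds for every Lipschitz convex loss. On arbitrary data in dimension $d$, our algorithm stores $O(d^2)$ numbers and has optimization error $\widetilde O((d/n)^{1-2^{-q}})$ after $q$ passes. Thus $O(\log\log n)$ passes give error $\widetilde O(d/n)$, where earlier guarantees for general losses were of order $n^{-1/2}$. Under quadratic growth the output is within distance $\widetilde O(d/n)$ of the minimizer. One more pass then solves the soft-margin support vector machine and quantile regression exactly, with polylogarithmic memory in fixed dimension under standard distributional conditions. We prove that $\Omega(\log\log n)$ passes are necessary for both accuracy guarantees. With random access to the data, the same method reaches error $\varepsilon$ using $\widetilde O(n+\sqrt d/\varepsilon)$ subgradients, and the resulting error is nearly optimal for nearly linear budgets.
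\end{abstract}

\section{Introduction}\label{sec:intro}

Large training sets are often kept on storage that can only be read efficiently from beginning to end. A common practice is to shuffle the data once and then scan them several times, keeping a small summary in memory. Every scan is expensive, so one wants to know how accurately a model can be fitted in very few of them.

For the simplest nonsmooth problem, the median, the answer is classical. \citet{MP80} showed that comparison algorithms with polylogarithmic memory need $\Omega(\log n/\log\log n)$ passes when the order is adversarial. They conjectured that $O(\log\log n)$ passes suffice when the order is random. \citet{GM09} proved the conjecture, and \citet{CJP08} proved a matching lower bound. To our knowledge, it has remained open whether this phenomenon extends to the nonsmooth problems of machine learning, such as least absolute deviations, quantile regression and the soft-margin support vector machine (SVM). For a general Lipschitz convex loss in $d$ variables, the known guarantees either stay near the sampling error $n^{-1/2}$ or require order $d\log n$ passes.

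The extension meets three obstacles. First, median algorithms count the items in an interval, and a general convex loss has no notion of rank. Second, the usual analysis of variance reduction needs smooth losses, because subgradients at two arbitrarily close points can be far apart. Third, all passes use the same order, so the items are not fresh samples. We ask for an algorithm that overcomes these obstacles and meets the following requirements.
\begin{enumerate}
\item It works for every data set and every Lipschitz convex loss. Only the order is random.
\item Its memory is polynomial in $d$ and $\log n$.
\item It reaches an error of order nearly $1/n$ in $O(\log\log n)$ passes, with a number of passes that does not depend on $d$.
\end{enumerate}

Our algorithm refines an anchor point once per pass. Let $F=\frac1n\sum_i f_i$ have minimizer $x^*$, let $g_i$ be a subgradient of $f_i$, and put $G=\frac1n\sum_i g_i$. Suppose the anchor $y$ satisfies $\ip{G(y)}{y-x^*}\le\varepsilon$. We compute $G(y)$ exactly and run an online Newton method with the vectors
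\begin{equation}\label{eq:z}
z_i(x)=g_i(x)-g_i(y)+G(y)
\end{equation}
on the halfspace $\{x:\ip{G(y)}{y-x}\le\varepsilon\}$. These vectors can have large variance. On the halfspace, however, their component along $x-x^*$ is almost nonnegative, so its variance is controlled by its mean. Up to logarithms, one pass then replaces $\varepsilon$ by $\sqrt{\varepsilon d/n}$.

Iterating this step meets all three requirements (Theorem~\ref{thm:convex}). Under quadratic growth it locates $x^*$ to within $\widetilde O(d/n)$ (Theorem~\ref{thm:growth}), which is close enough to finish piecewise linear problems exactly (Theorem~\ref{thm:exact}). A lower bound (Theorem~\ref{thm:passes}) shows that, in any fixed dimension, the number of passes needed for error $\mathrm{polylog}(n)/n$ with polylogarithmic memory is $\Theta(\log\log n)$. As a by-product, the factor $\sqrt n$ in the optimal dimension-free complexity of nonsmooth finite sums can be replaced by $\sqrt d$, using subgradients only (Theorem~\ref{thm:oracle}).

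Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:method} develops the algorithm, Section~\ref{sec:theory} states the guarantees, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Works}\label{sec:related}

The closest results are those on selection in random-order streams cited above. \citet{CCM16} gave another proof of the lower bound, in which an instance of pointer jumping is hidden in the multiplicities of the items. Our Theorem~\ref{thm:passes} adapts their construction from exact selection to approximate minimization.

In higher dimension, \citet{CC07} and \citet{AKZ19} solve linear programs exactly in a stream of arbitrary order. The latter use $O(dr)$ passes and $n^{1/r}\mathrm{poly}(d,\log n)$ memory, and also treat the hard-margin SVM. They point out that the soft-margin SVM has combinatorial dimension proportional to the input size, which puts it outside the useful range of their method. For error $\varepsilon$, cutting-plane methods take $O(d\log(1/\varepsilon))$ passes \citep{NY83}, and an interior point method for linear programs takes $\widetilde O(\sqrt d\log(1/\varepsilon))$ passes \citep{LSZZZ23}. \citet{ABLMW20} study the memory needed to approximate the SVM in one pass.

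A second line of work aims at the statistical accuracy of the empirical minimizer. \citet{FGKS15} attain it in one pass for smooth losses. \citet{CLZ19} attain it for quantile regression by a doubly logarithmic number of refinements with shrinking bandwidth. These results rely on a regular data distribution, and they do not compute the empirical minimizer.

A third line counts oracle calls for finite sums. In high dimension, and in the range where it improves on the stochastic subgradient bound $\varepsilon^{-2}$, the optimal complexity for Lipschitz convex components is $\widetilde\Theta(n+\sqrt n/\varepsilon)$ \citep{WS16}. The upper bound uses proximal oracles. So $qn$ calls give error about $1/(q\sqrt n)$, and any substantial improvement must depend on $d$.

We use several known tools. The vector \eqref{eq:z} is the control variate of \citet{JZ13}. \citet{Sha16} analyzed it for least squares on disjoint blocks of one permutation. The inner method is the online Newton step of \citet{HAK07}. \citet{EK16} derive fast rates from second-order regret bounds under a variance condition, and \citet{STBO25} apply such bounds to nearly nonnegative regrets in inverse optimization. Our contribution here is to produce the variance condition for an arbitrary convex finite sum and to maintain it from one pass to the next. The final exact step is the aggregation device of \citet{PK97}. Lemma~\ref{lem:ew} uses Gaussian-weighted centroids, which appear in nested convex body chasing \citep{BKLLS20}.

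\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

Let $K\subset\R^d$ be a known compact convex set of diameter $R>0$, and let $f_1,\dots,f_n$ be convex on $K$. We minimize $F=\frac1n\sum_{i}f_i$ over $K$. Fix a minimizer $x^*$ and write $F^*=F(x^*)$. Norms are Euclidean, $C$ and $c$ are positive absolute constants that may change from line to line, and $\widetilde O$ hides logarithmic factors.

The items are stored in the order of a uniformly random permutation $\pi$, which is the same in every pass. While it reads item $i$, the algorithm may evaluate a fixed subgradient selection $g_i(x)$, with $\|g_i(x)\|\le L$. Memory is what it keeps from one item to the next.

We measure progress by the \emph{linearized gap}
\[
\Delta(x)=\ip{G(x)}{x-x^*}\ \ge\ F(x)-F^*\ \ge\ 0 .
\]
For a budget of $q$ passes, put
\begin{equation}\label{eq:rho}
m=\Big\lfloor\frac n{2q}\Big\rfloor,\qquad \kappa=\frac{d\log n}{m},\qquad \rho=\frac{C_0\,q^3d\log n}{n},
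\end{equation}
where $C_0$ is a sufficiently large absolute constant. In the upper bounds for streams we assume $n\ge4$ and $\rho\le1$.

Subgradients will be evaluated only on a finite set. Let $\zeta=R/n^2$. For $x\in K$, let $[x]$ be obtained by rounding $x$ to the cubic grid of mesh $\zeta/\sqrt d$ and projecting onto $K$. Then $\|[x]-x\|\le\zeta$, and the set $\mathcal N=\{[x]:x\in K\}$ satisfies $\log|\mathcal N|\le Cd\log n$.

\subsection{A Refinement Step without Smoothness}

Given an anchor $y\in K$, define $z_i$ by \eqref{eq:z} and let
\begin{equation}\label{eq:r}
r_i(x)=\ip{z_i(x)}{x-x^*},\qquad M(x)=\frac1n\sum_{i=1}^n|r_i(x)| .
\end{equation}
The mean of the numbers $r_i(x)$ is $\Delta(x)$. The next proposition says that there is little cancellation in this mean.

\begin{proposition}\label{prop:key}
If $x,y\in K$ satisfy $\Delta(y)\le\varepsilon$ and $\ip{G(y)}{y-x}\le2\varepsilon$, then $M(x)\le\Delta(x)+6\varepsilon$.
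\end{proposition}

The constraint on $x$ points the opposite way from a usual cutting plane: it forbids moving too far \emph{downhill} from $y$. It keeps $x^*$ feasible precisely because $\Delta(y)\le\varepsilon$. A bound on $F(y)-F^*$ would not ensure this, which is why we track $\Delta$.

To exploit the proposition we need an online method whose regret depends on the numbers $r_i(x)$ themselves, and only logarithmically on the norms of the vectors. On a compact convex set $K'$, the online Newton step responds to a vector $v_t$ by
\begin{equation}\label{eq:ons}
A_t=A_{t-1}+\eta^2v_tv_t^{\mathrm T},\qquad
x_{t+1}=\argmin_{x\in K'}\big\|x-x_t+\eta A_t^{-1}v_t\big\|_{A_t},
\end{equation}
where $\|u\|_A^2=u^{\mathrm T}Au$. It has the required property by Lemma~\ref{lem:ons}.

\subsection{The Multi-Pass Algorithm}

Algorithm~\ref{alg} reserves $q$ consecutive blocks of length $m$ in the first half of the stream. Phase $k$ runs \eqref{eq:ons} on block $k$ during pass $k$. It takes as input a schedule of numbers $\varepsilon_k$ and $R_k$, which are the intended bounds on $\Delta(y_k)$ and $\|y_k-x^*\|$.

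\begin{algorithm}[!t]
\caption{Multi-pass refinement}\label{alg}
\begin{algorithmic}[1]
\Require The number of passes $q$ and a schedule $(\varepsilon_k,R_k)$, $0\le k<q$.
\For{$k=1,\dots,q$}
\If{$k=1$}
\State Set $K_1=K$ and $z_i=g_i$.
\Else
\State Compute $G(y_{k-1})$ from the next $n$ items, wrapping around.
\State Define $z_i$ by \eqref{eq:z} with $y=y_{k-1}$, and set
\[
K_k=\{x\in K:\ \|x-y\|\le R_{k-1},\ \ip{G(y)}{y-x}\le\varepsilon_{k-1}\}.
\]
\EndIf
\State Set $\omega=LR_{k-1}$, $\eta=(14\omega)^{-1}\sqrt{\omega\kappa/\varepsilon_{k-1}}$ and $A_0=(2R_{k-1})^{-2}I$.
\State Choose $x_1\in K_k$, and draw $\tau$ uniformly from $\{1,\dots,m\}$.
\For{$t=1,\dots,m$}
\State Read item $i=\pi((k-1)m+t)$ and apply \eqref{eq:ons} on $K_k$ with $v_t=z_i([x_t])$.
\EndFor
\State Set $y_k=[x_\tau]$.
\EndFor
\Ensure $y_q$.
\end{algorithmic}
\end{algorithm}

The computation of $G(y_{k-1})$ starts after block $k-1$ and ends at the same position one pass later, where block $k$ begins. So the algorithm makes $q$ passes, evaluates at most $qn$ subgradients and stores $O(d^2)$ numbers.

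\begin{remark}[Reusing the order]\label{rmk:order}
For a given $y$, the sum $G(y)$ does not depend on $\pi$. Hence the point evaluated at position $s+1\le qm$ is determined by $\pi(1),\dots,\pi(s)$ and the coins of the algorithm, even though the whole stream may have been read before.
\end{remark}

\subsection{Exact Termination}\label{sec:exact}

Suppose that
\begin{equation}\label{eq:pl}
f_i(x)=\ell(\ip{a_i}x-b_i)+\Psi(x),\qquad\|a_i\|\le1,
\end{equation}
where $\ell$ and $\Psi$ are known convex functions, and $\ell$ is affine on $(-\infty,0]$ and on $[0,\infty)$. This covers the hinge, absolute and quantile losses.

Suppose also that $\|y_q-x^*\|\le R_q$. In one more pass, store the items with $|\ip{a_i}{y_q}-b_i|\le R_q$. Every other term $\ell(\ip{a_i}x-b_i)$ is affine on the ball of radius $R_q$ around $y_q$, so these terms can be added into one affine function. We then know $F$ exactly on the intersection of $K$ with this ball. Minimizing it there gives an exact minimizer over $K$.

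\section{Theoretical Results}\label{sec:theory}

We use the following conditions. The first theorem needs only (C0).
\begin{enumerate}
\item[(C0)] The functions $f_i$ are convex on $K$, and $\|g_i(x)\|\le L$ for all $i$ and $x\in K$.
\item[(C1)] For a known $\lambda\in(0,L/R]$, we have $F(x)-F^*\ge\lambda\|x-x^*\|^2$ for all $x\in K$ with $\|x-x^*\|\ge\rho L/\lambda$.
\item[(C2)] The functions $f_i$ have the form \eqref{eq:pl}.
\item[(C3)] The pairs $(a_i,b_i)$ are i.i.d., and $\E F$ is $\mu$-strongly convex on $K$ for a known $\mu>0$. Moreover, $\PP(|\ip{a_1}x-b_1|\le w)\le\phi w$ for all $x\in K$ and $w>0$.
\end{enumerate}
Condition (C1) allows $F$ to be piecewise linear near its minimizer, so it does not require a penalty. Condition (C3) is the only assumption on how the data are generated.

We first describe one phase. Let $\mathcal A_0$ be the sure event and let
$\mathcal A_k=\{\Delta(y_k)\le\varepsilon_k,\ \|y_k-x^*\|\le R_k\}$.

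\begin{proposition}\label{prop:phase}
Assume (C0), $R_0\ge R$ and $\varepsilon_0\ge LR$. If $R_{k-1}\ge R/n$ and $\varepsilon_{k-1}\ge\rho LR_{k-1}$, then
\[
\PP\Big(\mathcal A_{k-1}\ \text{and}\ \Delta(y_k)>\sqrt{\varepsilon_{k-1}\,\rho LR_{k-1}}\Big)\le\frac1{10q}.
\]
\end{proposition}

Each pass therefore replaces the gap by its geometric mean with $\rho LR_{k-1}$. Keeping the radius fixed gives our main result.

\begin{theorem}\label{thm:convex}
Assume (C0), and take $R_k=R$ and $\varepsilon_k=LR\rho^{1-2^{-k}}$. With probability at least $9/10$,
\[
F(y_q)-F^*\le LR\,\Big(\frac{C_0\,q^3d\log n}n\Big)^{1-2^{-q}} .
\]
For $q=\lceil\log_2\log_2n\rceil$, the right side is at most $2LR\rho=\widetilde O(LRd/n)$.
\end{theorem}

In fixed dimension, and up to logarithms, the errors after one, two and three passes are $n^{-1/2}$, $n^{-3/4}$ and $n^{-7/8}$. Under (C1), a smaller gap also allows a smaller radius, and the error falls to nearly $n^{-2}$.

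\begin{theorem}\label{thm:growth}
Assume (C0) and (C1), and take $R_k=(L/\lambda)\rho^{1-(3/4)^k}$ and $\varepsilon_k=\lambda R_k^2$. With probability at least $9/10$,
\[
\|y_q-x^*\|\le R_q\qquad\text{and}\qquad F(y_q)-F^*\le\lambda R_q^2 .
\]
For $q=\lceil3\log_2\log_2n\rceil$, we have $R_q\le2\rho L/\lambda=\widetilde O(Ld/(\lambda n))$.
\end{theorem}

\begin{theorem}[Exact solutions]\label{thm:exact}
Let $q=\lceil3\log_2\log_2n\rceil$. Run Algorithm~\ref{alg} with the schedule of Theorem~\ref{thm:growth}, followed by the pass of Section~\ref{sec:exact}.
\begin{enumerate}
\item[(a)] Under (C0)--(C2), with probability at least $9/10$, the output is an exact minimizer and every stored item satisfies $|\ip{a_i}{x^*}-b_i|\le4\rho L/\lambda$.
\item[(b)] Under (C0), (C2) and (C3), take $\lambda=\mu/16$. With probability at least $4/5$, the output is an exact minimizer and at most $C(1+\phi L/\mu)\,q^3d\log n$ items are stored.
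\end{enumerate}
\end{theorem}

\begin{remark}[Examples]
The SVM objective $\frac1n\sum_i(1-\ip{a_i}x)_++\lambda\|x\|^2$, with $\|a_i\|\le1$ and $\lambda\le1$, has its minimizer in the centered ball $K$ of radius $\lambda^{-1/2}$. It satisfies (C0)--(C2) with $L=3$ for \emph{every} data set. Only the examples within $\widetilde O(d/(\lambda n))$ of the optimal margin need to be stored.

For unpenalized quantile regression, suppose that $\E a_1a_1^{\mathrm T}$ is nonsingular. Suppose also that the conditional density of $b_1$ given $a_1$ is uniformly bounded above, and uniformly bounded away from zero on $\{\ip{a_1}x:x\in K\}$. Then (C3) holds. For a fixed distribution of this kind, $O(\log\log n)$ passes and $O(\log n\,(\log\log n)^3)$ stored items give the exact solution over $K$.
\end{remark}

\begin{remark}[Precision]
Algorithm~\ref{alg} can work with $O(\log n)$ bits per stored number. Round each subgradient to a fixed grid of mesh $Ln^{-10}$ before it is added, so that sums are exact and independent of the order. Store iterates to within $Rn^{-10}$. Since $\|A_t\|\le n^3/R^2$, each step in the proof of Lemma~\ref{lem:ons} changes by $O(n^{-6})$, and each $r_i$ changes by $O(LRn^{-9})$. These errors are absorbed in the constants.
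\end{remark}

The number of passes in Theorems~\ref{thm:convex} and~\ref{thm:growth} has the right order, already for $d=1$.

\begin{theorem}[Lower bound on passes]\label{thm:passes}
Let $K=[0,1]$ and $f_i(x)=|x-b_i|$ with $b_i\in[0,1]$. Suppose that $t=\lfloor n^{100^{-q}}\rfloor\ge2$. Any randomized $q$-pass algorithm that achieves either of the following guarantees with probability $9/10$ needs $ct/q^2$ bits of memory:
\begin{enumerate}
\item[(a)] $F(\widehat x)-F^*\le t/n$ on every input;
\item[(b)] $|\widehat x-x^*|\le t/n$ on every input that satisfies $F(x)-F^*\ge|x-x^*|^2/4$ on $K$.
\end{enumerate}
In particular, accuracy $\mathrm{polylog}(n)/n$ with $\mathrm{polylog}(n)$ memory requires $\Omega(\log\log n)$ passes.
\end{theorem}

Finally, consider the finite-sum model with random access. A query is a pair $(i,x)$ with $x\in K$, and it returns $f_i(x)$ and $g_i(x)$. Only queries are counted, and memory and computation are unrestricted. A different inner method now improves $d$ to $\sqrt d$.

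\begin{theorem}[Random access]\label{thm:oracle}
\leavevmode
\begin{enumerate}
\item[(a)] Assume (C0) and $0<\varepsilon\le LR/4$. With probability at least $9/10$, a point with $F(\widehat x)-F^*\le\varepsilon$ can be found using
\[
O\Big(n\log\log\frac{LR}\varepsilon+\frac{LR}\varepsilon\sqrt{d\log\frac{dLR}\varepsilon}\,\Big)
\]
queries.
\item[(b)] Let $q\ge1$ be an integer, let $Cq^5\le d\le n$, and let $K$ be the unit ball. For every randomized algorithm with at most $qn$ queries, there is an input with $L=1$ on which, with probability at least $1/3$,
\[
F(\widehat x)-F^*\ge\frac{c\sqrt d}{q^3\,n\sqrt{\log n}} .
\]
\end{enumerate}
\end{theorem}

For $\mathrm{polylog}(n)\le d\le n$, the best error with a budget between $n\log n$ and $n\,\mathrm{polylog}(n)$ queries is therefore $\widetilde\Theta(\sqrt d/n)$. At $d=n$ this agrees with the dimension-free rate of \citet{WS16}.

\section{Conclusions and Future Works}\label{sec:conclusion}

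The $\log\log n$ law for random-order streams is not special to the median. It holds for all Lipschitz convex empirical risks, at accuracy nearly $1/n$, and it yields exact solutions whenever few observations lie very close to a kink at the optimum and the objective has quadratic growth.

Some gaps remain. Our limiting error is $\widetilde O(d/n)$ in a stream and $\widetilde O(\sqrt d/n)$ with random access, and we do not know whether the difference is necessary. The exponents $2^{-q}$ and $100^{-q}$ determine the number of passes only up to a constant factor. Our lower bound concerns worst-case data, so it does not show that the number of passes is optimal under (C3). It would also be useful to reduce the memory from $O(d^2)$ to nearly $O(d)$ numbers.

\appendix
\section{Proofs for Results}\label{app:proofs}

\subsection{Technical Lemmas}

The first lemma is the standard analysis of the online Newton step \citep{HAK07}.

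\begin{lemma}\label{lem:ons}
Let $K'$ have diameter at most $D$. Let $A_0=D^{-2}I$, $\|v_t\|\le B$ and $0<\eta\le1/(BD)$. For $u\in K'$, the iterates \eqref{eq:ons} and the numbers $e_t=\ip{v_t}{x_t-u}$ satisfy
\[
\sum_{t=1}^me_t\le\frac\eta2\sum_{t=1}^me_t^2+\frac{1+d\log(1+m)}{2\eta}.
\]
\end{lemma}

\begin{proof}
Projection onto $K'$ does not increase the $A_t$-distance to $u$. Hence
\[
\|x_{t+1}-u\|_{A_t}^2\le\|x_t-u\|_{A_{t-1}}^2+\eta^2e_t^2-2\eta e_t+\eta^2v_t^{\mathrm T}A_t^{-1}v_t .
\]
The last term equals $1-\det A_{t-1}/\det A_t\le\log(\det A_t/\det A_{t-1})$. Sum over $t$, and use $\|x_1-u\|^2_{A_0}\le1$ and $A_m\preceq(1+m)A_0$.
\end{proof}

\begin{lemma}\label{lem:wor}
Fix $0\le s\le n/2$. With probability at least $1-1/n$, the following holds for all $x\in\mathcal N$ and all anchors $y\in\mathcal N$, and also for the choice $z_i=g_i$:
\[
\Big|\frac1{n-s}\sum_{j>s}r_{\pi(j)}(x)-\Delta(x)\Big|
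\le C\sqrt{\frac{B_xM(x)\,d\log n}n}+C\,\frac{B_x\,d\log n}n ,
\]
where $B_x=3L\|x-x^*\|$.
\end{lemma}

\begin{proof}
For fixed $x$ and $y$, the numbers $r_i(x)$ have mean $\Delta(x)$, absolute value at most $B_x$, and mean square at most $B_xM(x)$. We average a sample of at least $n/2$ of them, drawn without replacement. Bernstein's inequality holds for such samples \citep[Theorem 4]{Hoe63}. Take a union bound over the at most $|\mathcal N|(|\mathcal N|+1)\le e^{Cd\log n}$ choices.
\end{proof}

The next lemma is used only for Theorem~\ref{thm:oracle}.

\begin{lemma}\label{lem:ew}
Let $K'\subset\R^d$ be nonempty, compact and convex, with diameter at most $D$. Let $\theta\in(0,1]$. There is a rule for choosing $x_t\in K'$ from $v_1,\dots,v_{t-1}$ with the following property. Whenever all $\|v_t\|\le B$ and $u\in K'$, the numbers $e_t(u)=\ip{v_t}{x_t-u}$ satisfy
\[
\sum_{t=1}^me_t(u)\le\theta\sum_{t=1}^m|e_t(u)|+\frac{CBD\sqrt{d\log(2m)}}\theta .
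\]
\end{lemma}

\begin{proof}
Rescale so that $B=D=1$, and take volumes in the affine hull of $K'$. We use two standard facts. Under an $\alpha$-strongly log-concave law, a linear form of norm at most one has variance at most $1/\alpha$ \citep{BL76}. By Borell's lemma \citep{Bor74}, a centered log-concave variable $e$ of variance $\sigma^2>0$ satisfies
\[
\E|e|\ge c_1\sigma,\qquad\E\big[e^2\exp(c_1|e|/\sigma)\big]\le\sigma^2/c_1
\]
for an absolute constant $c_1\in(0,1)$.

Fix $u_0\in K'$, and put $\alpha=d\log(2m)$ and $\nu=c_1^2\theta\sqrt\alpha/2$. On $K'$, define
\[
S_t(u)=\sum_{s\le t}\big(e_s(u)-\theta|e_s(u)|\big),\qquad
W_t(u)=\exp\Big(\nu S_t(u)-\frac\alpha2\|u-u_0\|^2\Big).
\]
Let $x_t$ be the mean of the law with density proportional to $W_{t-1}$. This law is $\alpha$-strongly log-concave, because $S_{t-1}$ is concave. Under it, $e_t(u)$ is centered and log-concave, with standard deviation $\sigma\le\alpha^{-1/2}$. Thus $2\nu\sigma\le c_1^2\theta$. Using $\exp(w)\le1+w+\frac12w^2\exp|w|$, we obtain
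\[
\frac{\int W_t}{\int W_{t-1}}=\E\exp\big(\nu(e_t-\theta|e_t|)\big)\le1-c_1\nu\theta\sigma+\frac{2\nu^2\sigma^2}{c_1}\le1 .
\]
This also holds if $\sigma=0$. Hence $\int W_m\le\mathrm{vol}(K')$.

Now fix $u\in K'$. The set $u+(K'-u)/m\subset K'$ has volume at least $m^{-d}\mathrm{vol}(K')$, and $S_m\ge S_m(u)-2$ on it. Therefore $\nu(S_m(u)-2)\le\alpha/2+d\log m$, which gives the claim.
\end{proof}

In \emph{tree pointer jumping}, every internal node of a complete $t$-ary tree of depth $k$ points to one of its children. Bob knows the pointer at the root, and ownership alternates between Bob and Alice from level to level. The answer is the leaf reached from the root. The following bound is well known.

\begin{lemma}\label{lem:tpj}
Let $t\ge2$. Suppose that a public-coin protocol has $k-1$ alternating messages of at most $s$ bits, starting with Alice. If the recipient of the last message finds the answer with probability at least $4/5$ on every input, then $s\ge ct/k^2$.
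\end{lemma}

\begin{proof}
We use the round elimination lemma of \citet{SV08}. Suppose Alice holds $t$ inputs to a problem, while Bob holds an index $j$ and an input to be paired with her $j$th. The lemma turns a protocol for this task, in which Alice first sends $s$ bits, into a protocol for a single instance without that message. The error increases by at most $C\sqrt{s/t}$.

Apply it to the $t$ subtrees of the root, and repeat with the players exchanged. After $k-1$ applications, a player must guess the other player's pointer without communication. This has worst-case error at least $1/2$. Hence $1/5+Ck\sqrt{s/t}\ge1/2$.
\end{proof}

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Let $h_i=f_i(x^*)-f_i(y)-\ip{g_i(y)}{x^*-y}\ge0$. The mean of the $h_i$ is $F^*-F(y)+\Delta(y)\le\varepsilon$. Convexity at $x$ and then at $y$ gives
\[
\ip{g_i(x)}{x-x^*}\ge f_i(x)-f_i(x^*)\ge\ip{g_i(y)}{x-x^*}-h_i .
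\]
Also, $\ip{G(y)}{x-x^*}=\Delta(y)-\ip{G(y)}{y-x}\ge-2\varepsilon$. Hence $r_i(x)\ge-h_i-2\varepsilon$, and so $|r_i(x)|\le r_i(x)+2h_i+4\varepsilon$. Average over $i$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:phase}]
Write $\varepsilon=\varepsilon_{k-1}$ and $\omega=LR_{k-1}$. From \eqref{eq:rho} and $m\ge n/(4q)$ we have $\kappa\le4\rho/(C_0q^2)$. The hypotheses then give
\[
\omega\kappa\le\varepsilon,\qquad\eta\omega\le\frac1{14},\qquad L\zeta\le\frac\omega n\le\varepsilon .
\]
The event $\mathcal A_{k-1}$ is determined before block $k$ starts, and on it $x^*\in K_k$. We work on this event and write $\E'[X]=\E[X1_{\mathcal A_{k-1}}]$.

Put $\Delta_t=\Delta([x_t])$ and $M_t=M([x_t])$. For $k\ge2$, we have $\ip{G(y_{k-1})}{y_{k-1}-[x_t]}\le\varepsilon+L\zeta\le2\varepsilon$. Proposition~\ref{prop:key} gives
\begin{equation}\label{eq:M}
M_t\le\Delta_t+6\varepsilon .
\end{equation}
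For $k=1$, this holds because $M_t\le LR\le\varepsilon_0$.

Apply Lemma~\ref{lem:ons} with $B=3L$, $D=2R_{k-1}$ and $u=x^*$, so that $e_t^2\le6\omega|e_t|$. The numbers $\widetilde e_t=\ip{v_t}{[x_t]-x^*}$ differ from $e_t$ by at most $3\omega/n$. Since $\omega\le1/\eta$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^m\widetilde e_t\le3\eta\omega\sum_{t=1}^m|\widetilde e_t|+\frac{Cd\log n}\eta .
\end{equation}

Fix $t$ and let $s=(k-1)m+t-1$. Condition on $\pi(1),\dots,\pi(s)$ and on the coins. By Remark~\ref{rmk:order}, the anchor and $[x_t]$ are now fixed. Moreover, $\widetilde e_t=r_i([x_t])$ for an index $i$ that is uniform on the $n-s\ge n/2$ remaining items. It follows that $\E'|\widetilde e_t|\le2\E'M_t$.

The conditional mean of $\widetilde e_t$ is the average in Lemma~\ref{lem:wor}, with $B_{[x_t]}\le9\omega$. On the event of that lemma, its distance from $\Delta_t$ is at most $\eta\omega M_t+Cd\log n/(\eta n)$, by the inequality $2\sqrt{ab}\le a+b$. Off that event, which has probability at most $1/n$, the distance is at most $18\omega$. Therefore
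\[
\E'\widetilde e_t\ge\E'\Delta_t-\eta\omega\,\E'M_t-\frac{Cd\log n}{\eta n}.
\]
Insert these two bounds into \eqref{eq:regret} and use \eqref{eq:M}:
\[
\sum_{t=1}^m\E'\Delta_t\le7\eta\omega\sum_{t=1}^m(\E'\Delta_t+6\varepsilon)+\frac{Cd\log n}\eta .
\]
We have $7\eta\omega\le1/2$, and $\tau$ is independent of the iterates and of $\mathcal A_{k-1}$. Hence
\[
\E'\Delta(y_k)\le84\,\eta\omega\varepsilon+\frac{C\kappa}\eta\le C\sqrt{\varepsilon\omega\kappa}\le\frac{\sqrt{\varepsilon\omega\rho}}{10q}
\]
when $C_0$ is large enough. Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:convex} and~\ref{thm:growth}]
Since $1/n\le\rho\le1$, both schedules satisfy the hypotheses of Proposition~\ref{prop:phase} for every $k$. Both also satisfy $\varepsilon_k=\sqrt{\varepsilon_{k-1}\rho LR_{k-1}}$.

In both cases, $\Delta(y_k)\le\varepsilon_k$ implies $\|y_k-x^*\|\le R_k$. For the first schedule this is trivial. For the second, $\|y_k-x^*\|>R_k\ge\rho L/\lambda$ would give $\Delta(y_k)\ge F(y_k)-F^*>\lambda R_k^2$ by (C1).

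Thus $\PP(\mathcal A_{k-1}\setminus\mathcal A_k)\le1/(10q)$ for each $k$, and $\PP(\mathcal A_q)\ge9/10$. For the stated values of $q$, the exponents $2^{-q}$ and $(3/4)^q$ are at most $1/\log_2n$, and $\rho^{-1/\log_2n}\le2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) On $\mathcal A_q$, the output is exact by Section~\ref{sec:exact}. Every stored item satisfies $|\ip{a_i}{x^*}-b_i|\le2R_q\le4\rho L/\lambda$.

(b) We verify (C1) and count the stored items. Define
\[
T_i(x,x')=f_i(x)+f_i(x')-2f_i\Big(\frac{x+x'}2\Big),\qquad\overline T=\frac1n\sum_iT_i .
\]
Then $0\le T_i\le L\|x-x'\|$ and $\E T_i\ge\mu\|x-x'\|^2/4=4\lambda\|x-x'\|^2$. In particular, $\lambda\le L/R$. By the multiplicative Chernoff bound,
\[
\PP\big(\overline T(x,x')<2\lambda\|x-x'\|^2\big)\le\exp\Big(-\frac{n\lambda\|x-x'\|}{2L}\Big).
\]
For pairs at distance at least $\rho L/(2\lambda)$, this is at most $e^{-n\rho/4}$. Since $n\rho\ge C_0d\log n$, with probability at least $1-1/n$ all such pairs in $\mathcal N$ satisfy $\overline T(x,x')\ge2\lambda\|x-x'\|^2$.

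Suppose this event holds, and let $x\in K$ have $\delta=\|x-x^*\|\ge\rho L/\lambda$. From $\zeta\le L/(\lambda n^2)$ we get $\zeta\le\delta/100$ and $L\zeta\le\lambda\delta^2/100$. As $F((x+x^*)/2)\ge F^*$,
\[
F(x)-F^*\ge\overline T(x,x^*)\ge\overline T([x],[x^*])-4L\zeta\ge2\lambda(\delta-2\zeta)^2-4L\zeta\ge\lambda\delta^2 .
\]
This is (C1).

Next let $w=4\rho L/\lambda\ge\zeta$. For fixed $x\in\mathcal N$, the number of items with $|\ip{a_i}x-b_i|\le2w$ is binomial with mean at most $2n\phi w$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all these numbers are at most $4n\phi w+Cd\log n$. Taking $x=[x^*]$ bounds the number of items described in (a). Now apply (a) conditionally on the data. The total failure probability is at most $1/10+2/n\le1/5$, since $\rho\le1$ forces $n\ge20$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:passes}]
We encode an instance of tree pointer jumping of depth $k=2q$.

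\emph{The data.} Give the root the interval $[0,\ell]$, and divide the interval of each node equally among its $t$ children. Every subtree of height $h$ will contain $N_h$ points, where
\[
N_0=4t^{k+1},\qquad w_h=(20t^{k+1}N_{h-1})^2,\qquad N_h=2w_h+(2t-1)N_{h-1}.
\]
A leaf puts $N_0$ points at the midpoint of its interval. A node of height $h$ with pointer $j\in\{1,\dots,t\}$ puts a group of $w_h+(t-j)N_{h-1}$ points at its left endpoint, and a group of $w_h+(j-1)N_{h-1}$ points at its right endpoint.

We have $N_h\le1000t^{2k+2}N_{h-1}^2$, and therefore
\[
N_k\le(4000t^{3k+3})^{2^k}\le t^{(6q+15)4^q}\le t^{100^q}\le n .
\]
Split the remaining $n-N_k$ points as evenly as possible between $0$ and $\ell$.

Within the subtree of any internal node, the points outside the selected child's subtree are split equally between the two sides of that child's interval. Hence, apart from the $N_0$ points of the final leaf and at most one padding point, all points can be paired across the interval of the final leaf. The loss of each pair is minimal throughout that interval. So $x^*$ is its midpoint, and
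\begin{equation}\label{eq:slope}
F(x)-F^*\ge\frac{N_0-1}n\,|x-x^*| .
\end{equation}

For (a), take $\ell=1$. By \eqref{eq:slope}, an error of at most $t/n$ forces $|\widehat x-x^*|<1/(2t^k)$, which identifies the leaf.

For (b), take $\ell=N_0/n$. A leaf interval has half-width $2t/n$, so accuracy $t/n$ again identifies the leaf. The growth condition holds for $x\le2\ell$ by \eqref{eq:slope}, since $(N_0-1)/n\ge\ell/2\ge|x-x^*|/4$. For $x>2\ell$ it follows from $F(x)-F^*\ge x-\ell\ge x/2$.

\emph{The order.} Suppose that each point is given to Alice or Bob by a fair coin, and that each player shuffles the points received. Alice's list followed by Bob's is then in uniformly random order.

The players approximate this experiment without communication. Leaf and padding points are split by public coins. For a group belonging to a node of height $h$, the player who does not know the pointer takes a publicly drawn $\mathrm{Bin}(w_h,\frac12)$ number of points. The owner takes the rest.

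The laws $\mathrm{Bin}(w,\frac12)$ and $\mathrm{Bin}(w+1,\frac12)$ are within $w^{-1/2}$ in total variation. So each group contributes an error of at most $tN_{h-1}/\sqrt{w_h}=1/(20t^k)$. There are at most $2t^k$ groups, and the resulting stream is within $1/10$ of a randomly ordered one.

The players now simulate $q$ passes by exchanging the memory state $2q-1=k-1$ times, starting with Alice. Bob learns the leaf with probability at least $4/5$, and Lemma~\ref{lem:tpj} gives the memory bound.
\end{proof}

\subsection{Proofs of the Random-Access Results}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(a)]
Let $\gamma_j=8^j2^{2^j-1}$ and $\delta_j=2^{-j}/20$. Then $\gamma_0=1$ and $\gamma_{j+1}/\gamma_j^2=16\cdot8^{-j}$. Let $J$ be the least integer with $\varepsilon\gamma_J\ge LR$, so that $J=O(\log\log(LR/\varepsilon))$. Every $y\in K$ satisfies $\Delta(y)\le\varepsilon\gamma_J$.

For $j=J-1,\dots,0$, suppose that the current anchor satisfies $\Delta(y)\le\varepsilon\gamma_{j+1}$. Compute $G(y)$ with $n$ queries. The set $K'=\{x\in K:\ip{G(y)}{y-x}\le\varepsilon\gamma_{j+1}\}$ contains $x^*$. Run the rule of Lemma~\ref{lem:ew} on $K'$ for $m_j$ steps, with
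\[
v_t=z_{i_t}(x_t),\qquad\theta=\frac{\delta_j\gamma_j}{24\gamma_{j+1}}\le\frac12 ,
\]
where the indices $i_t$ are independent and uniform. Let the new anchor $y'$ be a uniformly chosen iterate.

Given the past, $e_t(x^*)$ has mean $\Delta(x_t)$. By Proposition~\ref{prop:key}, its mean absolute value is at most $\Delta(x_t)+6\varepsilon\gamma_{j+1}$. Taking expectations in Lemma~\ref{lem:ew} gives
\[
\E\Delta(y')\le12\,\theta\varepsilon\gamma_{j+1}+\frac{CLR\sqrt{d\log(2m_j)}}{\theta m_j}.
\]
The first term equals $\delta_j\varepsilon\gamma_j/2$. Since $\gamma_{j+1}/(\delta_j\gamma_j)^2=6400\cdot2^{-j}$, the second term is no larger than the first for
\[
m_j=\Big\lceil C\,2^{-j}\,\frac{LR}\varepsilon\sqrt{d\log(dLR/\varepsilon)}\Big\rceil
\]
with $C$ large enough. By Markov's inequality, $\Delta(y')\le\varepsilon\gamma_j$ except with probability $\delta_j$. The failure probabilities sum to at most $1/10$, and the number of queries is at most $nJ+2\sum_jm_j$.
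\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}(b)]
As is usual in oracle lower bounds \citep{NY83,WS16}, we use chains that must be discovered in order. Here each link is also hidden in a random component.

\emph{The input.} Put $s=40q$, $b=400s^4$, $k=\lfloor d/(2sb)\rfloor\ge1$ and $a=(8s^3k)^{-1/2}$. Form $k$ disjoint blocks of coordinates. A block consists of a known coordinate $\xi_0$ and $2s-1$ groups of $b$ coordinates. From group $l$, choose a hidden coordinate $\xi_l$ uniformly at random, and set $\xi_{2s}=0$. The objective of the block is
\[
H=-\frac{\xi_0}2+\sum_{l=1}^{2s}(\xi_{l-1}-\xi_l-a)_+ .
\]
Call the $l$th summand link $l$. Assign every link of every block to an independent uniform index in $\{1,\dots,n\}$. Let $f_i$ be the sum of the links assigned to $i$, plus the term $-\xi_0/(2n)$ from each block. Then $nF$ is the sum of the block objectives. The oracle differentiates each link separately and returns zero at its kink.

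There are at most $n$ links. So, with probability at least $0.99$, every index receives $O(\log n)$ of them. Each coordinate occurs in at most two links, and hence all subgradients then have norm $O(\sqrt{\log n})$.

We have $H\ge-\xi_0/2+(\xi_0-2sa)_+\ge-sa$, with equality at $\xi_l=(2s-l)a$. By the choice of $a$, equality can be attained in all blocks at once within the unit ball. Call a coordinate of a point \emph{large} if its absolute value is at least $a/2$. If $\xi_s$ is not large, the first $s$ links give
\begin{equation}\label{eq:block}
H\ge-\frac{\xi_0}2+\Big(\xi_0-\big(s+\tfrac12\big)a\Big)_+\ge-\frac{(s+\frac12)a}2\ge-sa+\frac{sa}4 .
\end{equation}
It remains to show that, in many blocks, $\xi_s$ is not large at the output.

\emph{The algorithm.} Fix its coins. For block $j$, charge $1/n$ for each large coordinate of that block in each query, and charge $1$ for each large coordinate of that block in the output. Let $Z_j$ be the total charge. A point of the unit ball has at most $4/a^2=32s^3k$ large coordinates. Thus $\sum_jZ_j\le32(q+1)s^3k\le2s^4k$, and the average over $j$ of $\PP(Z_j>20s^4)$ is at most $1/10$.

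Fix $j$ and condition on the other blocks. Consider a modified run with a counter $l$, initially $1$. The oracle omits the links of block $j$ numbered above $l$. Whenever it answers a query to the index of link $l$, the counter then increases by one. In this run, given the history, the hidden coordinates $\xi_l,\xi_{l+1},\dots$ and the indices of the omitted links are independent and uniform.

Call a query \emph{lucky} if its index carries an omitted link that involves a large coordinate. Call the output lucky if $l\le s$ and $\xi_s$ is large. The conditional probability that a query or the output is lucky is at most $2/b$ times its charge. Hence the probability of a lucky event while the accumulated charge, including the current one, is at most $20s^4$ is at most $40s^4/b=1/10$.

A link with no large coordinate vanishes near the query point. So the real and modified runs agree up to and including the choice of the first lucky query.

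Each increase of the counter takes more than $n/2$ queries with conditional probability at least $1/2$, and at most $2q$ increases can take that long. The counter therefore exceeds $s$ with probability at most $\PP(\mathrm{Bin}(40q,\frac12)\le2q)\le1/10$.

Suppose $\xi_s$ is large at the real output. Then $Z_j>20s^4$, or the modified run has a lucky event at charge at most $20s^4$, or its counter exceeds $s$. The expected fraction of blocks in which $\xi_s$ is large is thus at most $3/10$. With probability at least $2/5$, this fraction is at most $1/2$, and then \eqref{eq:block} gives
\[
F(\widehat x)-F^*\ge\frac{ksa}{8n}\ge\frac{c\sqrt d}{q^3n}.
\]
Average over the coins. Since $2/5-0.01>1/3$, some fixed input with subgradient norms $O(\sqrt{\log n})$ has this error with probability at least $1/3$. Dividing that input by $C\sqrt{\log n}$ completes the proof.
\end{proof}

\end{document}
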